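# Simplified Newton snapshots of optimal order for POD models of semilinear parabolic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proper orthogonal decomposition (POD) model that is used in an optimization loop must be accurate for controls that are unknown when it is built. Manns and Ulbrich obtain such models from the impulse responses of two simplified Newton steps. Their error bound contains the remainder of the Newton iteration, which does not decrease with the dimension of the model.

We add a coarse-grid penalty to the frozen derivative and compress the snapshots cell by cell. The iteration then converges on bounded control sets of any size. At most $n$ linear parabolic solves produce a POD space of dimension at most $n$ whose error is bounded by $\exp(-c(\log n)^2/\log\log n)$, uniformly in the control. We also prove that this order is optimal: for the cubic heat equation with a suitable control operator, no sequence of linear spaces does better, apart from the value of $c$.

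## 1. Introduction

POD replaces the state space of an evolution equation by the dominant singular vectors of a set of snapshots [11]. We consider
$$\partial_t y-Ay+N(y)=Fu,\qquad y(0)=y_0, \tag{1.1}$$
where $A$ is elliptic, $N$ is a polynomial superposition operator, and $u\in L^2(0,T)$. The control changes during optimization, so one wants a single space that approximates all admissible states $y_u$.

Manns and Ulbrich [14] observe that the first two steps of a simplified Newton method for (1.1) are convolutions of impulse responses. The impulses of the second step are products of POD modes of the first. Their main theorem [14, Sec. 3.7] reads, in $L^2(0,T;W)$ with $W$ the energy space,
$$\|y_u-y^{(2)}_{\rm POD}\|\le \|y_u-y^{(2)}\|+(1+\kappa_1)e_1+\kappa_1\big(\ell(e_1,y^{(1)})+e_2\big)+e_3 . \tag{1.2}$$
Here $y^{(1)},y^{(2)}$ are the Newton iterates, $e_1,e_2,e_3$ are truncation errors of control-dependent trajectories, and $\ell$ is the induced error in $N$. The first term persists for all POD ranks, and no rate is given for the others.

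Several other works treat whole sets of inputs. Kunisch and Müller [10] prove convergence of POD approximations uniformly in the forcing. For linear systems, Unger and Gugercin [19] identify Kolmogorov widths with Hankel singular values, which Opmeer [15] shows to decay superalgebraically for analytic systems. Zuyev, Feng, and Benner [20] estimate widths of reachable sets of bilinear systems, with a remainder that is independent of the dimension. Redmann [16] derives tree expansions and Gramian-based error bounds for finite-dimensional quadratic bilinear systems under summability conditions.

Cohen and DeVore [3] study how holomorphic maps transport the widths of compact sets. Li and Zhang [12] sharpen their result. They also show that decay like $e^{-cn^\alpha}$ becomes $e^{-c(\log n)^{1+\alpha}}$, which is optimal among abstract holomorphic maps. These theorems do not apply directly here, because balls of controls are not compact. We are not aware of a published result that determines the order of approximation for (1.1).

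### 1.1. Contribution

Let $\Lambda(n):=(\log n)^2/\log\log n$. We work with second-order Dirichlet operators with bounded measurable coefficients on arbitrary bounded open sets. This is more concrete than the semigroup framework of [14] and contains its guiding example. For a modified snapshot algorithm we prove the following.

- The bound (1.2) is replaced by a bound for any number of steps. Its Newton term decays geometrically without a smallness condition on $u$, and its other terms are given by eigenvalues computed offline (Theorem 3.3).
- At most $n$ linear solves give a POD space of dimension at most $n$ with uniform error at most $e^{-c\Lambda(n)}$, where $c$ depends only on the space dimension and the degree of $N$ (Theorem 3.4). The Galerkin model has the same order (Theorem 4.1).
- For the cubic heat equation and a suitable $F$ of any prescribed finite smoothness, every space of dimension $n$ has error at least $e^{-C\Lambda(n)}$ (Theorem 5.3).

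The use of products of modes as impulses is due to [14]. The penalty is the one used by Azouani, Olson, and Titi [1] for data assimilation and by Chung, Efendiev, and Leung [2] for multiscale bases; see also [8, 13]. We obtain spatial decay from the exponential weights of [4, 5] and use geometric time partitions as in [17]. Summing small powers of coefficients follows [3, 12]. The lower bound uses tree expansions, as in [16], and the positivity criterion for multipliers from Pick interpolation.

### 1.2. Structure of the paper

Section 2 introduces the penalized iteration. Section 3 derives the snapshot algorithm and its error bounds. Section 4 treats the Galerkin model, and Section 5 proves the lower bound. We conclude in Section 6.

## 2. Penalized simplified Newton method

We write $H:=L^2(\Omega)$, $W:=H^1_0(\Omega)$ with the $H^1$-norm, and $Q:=(0,T)\times\Omega$.

### 2.1. Guiding example

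As in [14], our model problem is
$$\partial_ty-a\Delta y+by^3=Fu,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0, \tag{2.1}$$
with $a,b>0$, $\Omega\subset\mathbb R^d$, $d\le3$, $F\in H$, and $y_0\in W$.

### 2.2. General framework

**Assumption 2.1.**

1. $\Omega\subset\mathbb R^d$ is bounded and open, and $Ay=\nabla\cdot(a\nabla y)-\mathbf v\cdot\nabla y$. The coefficients are in $L^\infty$, and $a$ is symmetric and uniformly positive definite.
2. $N(y)=\sum_{j=0}^pb_jy^j$ with $b_j\in L^\infty(\Omega)$, $p\ge2$, and $p(d-2)\le d$. Thus $W\hookrightarrow L^{2p}(\Omega)$.
3. $F\in H$, $y_0\in W$, and the linearization point $\bar y\in W\cap L^\infty(\Omega)$ is independent of time.
4. Every $u\in U_{\rm ad}\subset L^2(0,T)$ has a weak solution $y_u$ of (1.1) with $\|u\|_{L^2(0,T)}+\|y_u\|_{L^{2p}(Q)}\le R$.

This assumption holds throughout. Constants $c,C>0$ may depend on these data. They do not depend on $u$, on the parameters $h,k,m,n$, or on the exponent $q$ used below.

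If $N'$ is bounded below, as in (2.1), then item 4 holds for every bounded set $U_{\rm ad}$. Indeed, the primitive of $N$ is then at least $-C(1+y^2)$. The usual energy argument, testing with $\partial_ty$, gives a unique solution with
$$\|y_u\|_{L^\infty(0,T;W)}+\|\partial_ty_u\|_{L^2(Q)}\le C. \tag{2.2}$$
The same bound holds for the Galerkin solution on any finite-dimensional subspace of $W$ that contains $y_0$.

### 2.3. The frozen derivative

Let $0<h\le1$, and let $\mathcal T$ consist of the cubes of side $h$ in a uniform grid that meet $\Omega$. Then $\#\mathcal T\le Ch^{-d}$. Functions are extended by zero, and $1_K$ is the indicator of $K\cap\Omega$. We set
$$\langle v\rangle_K:=h^{-d}\int_Kv,\qquad P_hv:=\sum_K\langle v\rangle_K1_K,\qquad r_{KK'}:=\frac{\operatorname{dist}(K,K')}h .$$
Let $\theta:=1/(2p)$ and $\kappa:=1-d/2+d\theta\in[0,1]$. On $W$ and on $W_K:=H^1(K)$ we use the norms
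$$\|v\|_h^2:=\|\nabla v\|_H^2+h^{-2}\|v\|_H^2,\qquad \|v\|_K^2:=h^{2\kappa}\big(\|\nabla v\|_{L^2(K)}^2+h^{-2}\|v\|_{L^2(K)}^2\big).$$
The scaled Sobolev inequality and Hölder's inequality give
$$\|v\|_{L^{2p}(K)}\le C\|v\|_K\quad(v\in W_K),\qquad \|v\|_K\le C\|v\|_W\quad(v\in W). \tag{2.3}$$
We define
$$B_h:=-A+N'(\bar y)+h^{-2}P_h,\qquad S(z):=e^{-zh^2B_h}.$$

**Lemma 2.2.** There are $h_0,\gamma>0$ and a sector $\Sigma=\{|\arg z|<\vartheta\}$ such that, for $h\le h_0$, $S$ is holomorphic on $\Sigma$ and
$$\|e^\varphi S(z)g\|_h\le Ch^{-1}|z|^{-1/2}e^{-c|z|}\|e^\varphi g\|_H,\qquad \|e^\varphi S'(z)v\|_h\le C|z|^{-1}e^{-c|z|}\|e^\varphi v\|_h .$$
Here $\varphi=0$ or $\varphi=-\gamma\operatorname{dist}(\cdot,K)/h$ with $K\in\mathcal T$.

*Proof.* We use the following standard result [18, Sec. 3.6]. Suppose that $B$ is induced by a sesquilinear form that is bounded and coercive with respect to $\|\cdot\|_h$. Then $e^{-zB}$ is holomorphic in a sector, where
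$$\|e^{-zB}g\|_h\le C|z|^{-1/2}\|g\|_H,\qquad \|Be^{-zB}v\|_h\le C|z|^{-1}\|v\|_h.$$
The angle and $C$ depend only on the continuity and coercivity constants.

Let $\mathfrak b$ be the form of $B_h$. Poincaré's inequality on each cube gives $\|v\|_H^2\le(P_hv,v)_H+h^2\|\nabla v\|_H^2$. The terms involving $\mathbf v$ and $N'(\bar y)$ are bounded by $Ch\|v\|_h^2$. Hence $\mathfrak b$ is bounded and coercive with respect to $\|\cdot\|_h$, uniformly for small $h$.

We have $|\nabla\varphi|\le\gamma/h$, and $\varphi$ oscillates by at most $\sqrt d\,\gamma$ on each cube. For $\gamma\le1$ this implies
$$|\mathfrak b(e^{-\varphi}v,e^\varphi w)-\mathfrak b(v,w)|\le C\gamma\|v\|_h\|w\|_h.$$
For small fixed $\gamma$ and $c$, the form of $e^\varphi B_he^{-\varphi}-ch^{-2}$ is therefore uniformly bounded and coercive. We apply the quoted result to it, undo the shift, and rescale time. ∎

### 2.4. Convergence with inexact iterates

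The state $y_u$ still solves (1.1) if we add $h^{-2}P_h(y-y_u)$ to the left-hand side. We apply the simplified Newton method [6] to this equation and freeze the derivative at $\bar y$. With $\tilde N(y):=N(y)-N'(\bar y)y=\sum_j\tilde b_jy^j$, the steps are
$$(\partial_t+B_h)y^{(\ell)}=Fu+h^{-2}P_hy_u-\tilde N(z^{(\ell-1)}),\qquad y^{(\ell)}(0)=y_0. \tag{2.4}$$
Here $z^{(0)}=\bar y$, and $z^{(\ell)}$ is an approximation of $y^{(\ell)}$. The unknown averages $\langle y_u\rangle_K$ act as additional scalar controls. Like $u$, they are not needed to generate snapshots.

**Proposition 2.3.** Let $C_0>0$ and $0\le\delta\le1$. Suppose that $\|z^{(\ell)}-y^{(\ell)}\|_{L^{2p}(Q)}\le C_0\delta$ for $1\le\ell<k$. If $h$ is sufficiently small, depending on the data and $C_0$, then
$$\|y_u-y^{(k)}\|_{L^{2p}(0,T;W)}\le h^{\theta k}+\delta .$$

*Proof.* Set $e_\ell:=\|y_u-y^{(\ell)}\|_{L^{2p}(0,T;W)}$ and $\epsilon_\ell:=\|y_u-z^{(\ell)}\|_{L^{2p}(Q)}$. Lemma 2.2 gives $\|e^{-tB_h}\|_{H\to W}\le Ct^{-1/2}e^{-ct/h^2}$. For $1/\rho=1/2+\theta$, this kernel has $L^\rho(0,\infty)$-norm at most $Ch^{2\theta}$. The inequalities of Young and Hölder yield
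$$e_{\ell+1}\le Ch^{2\theta}\|\tilde N(y_u)-\tilde N(z^{(\ell)})\|_{L^2(Q)}\le Ch^{2\theta}(1+\epsilon_\ell)^{p-1}\epsilon_\ell .$$
Moreover, $\epsilon_0\le C$ and $\epsilon_\ell\le C(e_\ell+\delta)$ for $\ell\ge1$. For small $h$ we obtain $e_1\le h^\theta\le1/2$ and, inductively, $e_{\ell+1}\le h^\theta(e_\ell+\delta)\le1$. Summing the geometric series proves the claim. ∎

## 3. Application to snapshot generation

### 3.1. A convolution formula for the Newton steps

Let $\omega(s):=s^{\theta/2}(1+s)$. The snapshots of an impulse $g\in H$ and of the initial value are
$$w_g(s):=h\,\omega(s)S(s)g,\qquad w_0(s):=s^{1/2}\omega(s)S'(s)y_0,\qquad s>0.$$
Each requires one linear parabolic solve. For a finite family $f=(f_g(t,s))_g$, we denote the norm in $L^{2p}(0,T;L^2(0,\infty;\ell^2))$ by $\|f\|_{\mathcal F}$.

**Lemma 3.1.** Let $y$ solve $(\partial_t+B_h)y=\sum_gc_g(t)g$ with $y(0)=y_0$, where the sum is finite and $c_g\in L^2(0,T)$ is extended by zero. Then
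$$y(t)=\int_0^\infty\Big(f_0(t,s)w_0(s)+\sum_gf_g(t,s)w_g(s)\Big)ds,\qquad f_g(t,s):=\frac{h\,c_g(t-h^2s)}{\omega(s)},$$
with $\|f_0\|_{\mathcal F}\le C$. For every subfamily of the impulses,
$$\|(f_g)\|_{\mathcal F}\le C\min\big\{h^{2\theta}\|(c_g)\|_{L^2(0,T;\ell^2)},\ h\|(c_g)\|_{L^{2p}(0,T;\ell^2)}\big\}. \tag{3.1}$$

*Proof.* The sum over $g$ is the variation of constants formula in rescaled time. The function $\sum_g\int_0^\infty f_g(\cdot,s)^2ds$ is the convolution of $\sum_gc_g^2$ with $\omega^{-2}(\cdot/h^2)$. This kernel has $L^p$-norm $Ch^{4\theta}$ and $L^1$-norm $Ch^2$, so Young's inequality gives (3.1).

Because $e^{-tB_h}y_0=-\int_{t/h^2}^\infty S'(s)y_0\,ds$, we may take $f_0(t,s)=-s^{-1/2}\omega(s)^{-1}$ for $s>t/h^2$ and $f_0(t,s)=0$ otherwise. Then $\int f_0(t,s)^2ds\le\theta^{-1}t^{-\theta}$, which belongs to $L^p(0,T)$. ∎

For a holomorphic function $w$ on $\Sigma$ with values in a complexified Hilbert space $X$, let
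$$[w]_X:=\sup_{z\in\Sigma}|z|^{(1-\theta)/2}e^{c|z|/2}\|w(z)\|_X,$$
with $c$ from Lemma 2.2. If $g$ is supported in $K'$, then that lemma gives
$$\begin{aligned}[w_g]_W&\le C\|g\|_H,&[w_g]_{W_K}&\le Ch^\kappa e^{-\gamma r_{KK'}}\|g\|_H,\\ [w_0]_W&\le Ch^{-1},&[w_0]_{W_K}&\le C.\end{aligned} \tag{3.2}$$
For the local bounds we take $\varphi=-\gamma\operatorname{dist}(\cdot,K)/h$, which vanishes on $K$. For the last bound we also use $h^{2\kappa}\|e^\varphi y_0\|_h^2\le C\sum_{K'}e^{-2\gamma r_{KK'}}\|y_0\|_{K'}^2\le C$, which follows from (2.3).

### 3.2. POD basis computation

For a finite family $(w_\iota)$ in $L^2(0,\infty;X)$, let $\mathcal Yf:=\sum_\iota\int_0^\infty f_\iota w_\iota\,ds$. The POD of the family consists of the orthonormal eigenvectors $\psi_i$ of $\mathcal Y\mathcal Y^*$ and their eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Modes with eigenvalue zero are discarded. We write $\Pi_m$ for the orthogonal projection onto the first $m$ modes.

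**Lemma 3.2.**

(a) For every $f$ we have $\Pi_m\mathcal Yf=\sum_{i\le m}\eta_i\sqrt{\lambda_i}\,\psi_i$ with $|\eta|_{\ell^2}\le\|f\|$, and $\|(I-\Pi_m)\mathcal Yf\|_X\le\sqrt{\lambda_{m+1}}\,\|f\|$.

(b) If the $w_\iota$ are holomorphic on $\Sigma$, then for $0<q\le1$,
$$\sum_i\lambda_i^{q/2}\le Cq^{-2}\sum_\iota[w_\iota]_X^q.$$

*Proof.* Part (a) is the singular value decomposition of $\mathcal Y$.

For (b), let $(e)$ be any orthonormal basis of the domain of $\mathcal Y$. Jensen's inequality gives
$$\sum_i\lambda_i^{q/2}=\sum_e\big((\mathcal Y^*\mathcal Y)^{q/2}e,e\big)\le\sum_e\|\mathcal Ye\|_X^q.$$
In each component we choose the normalized Legendre polynomials $e_{ji}$ of degree $i\ge0$ on $[2^j,2^{j+1}]$, $j\in\mathbb Z$. The closed Bernstein ellipses of these intervals lie in $\Sigma$ for some fixed parameter $\varrho>1$. A holomorphic function bounded by one on such an ellipse is approximated on the interval to within $C\varrho^{-i}$ by polynomials of degree less than $i$. Hence
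$$\Big\|\int e_{ji}w_\iota\,ds\Big\|_X\le C\varrho^{-i}2^{j\theta/2}e^{-c2^j}[w_\iota]_X\le C\varrho^{-i}2^{-|j|\theta/2}[w_\iota]_X .$$
The $q$th powers form two geometric series, each of sum $O(1/q)$. ∎

**Algorithm 3.1** (Localized Newton-based POD computation).

*Require:* mesh size $h$, number of steps $k$, local rank $m$, and global rank $n$.

1. Compute $w_0$, and set $\Phi_K^0:=\{\bar y|_K\}$ for all $K\in\mathcal T$.
2. For $\ell=1,\dots,k$:
   - For every $K$, form the family $\mathcal G_K^\ell$ of impulses
   $$1_KF,\qquad h^{-1-d\theta}1_K,\qquad h^\theta1_K\tilde b_j\phi_1\cdots\phi_j,$$
   where $0\le j\le p$ and $(\phi_1,\dots,\phi_j)$ runs through all ordered tuples from $\Phi_K^{\ell-1}$. Compute $w_g$ for these impulses.
   - For every $K$, compute the POD $(\mu^\ell_{K,i},\psi^\ell_{K,i})_i$ in $W_K$ of $w_0|_K$ and all $(1+r_{KK'})^dw_g|_K$ with $K'\in\mathcal T$, $g\in\mathcal G^\ell_{K'}$.
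   - Set $\Phi_K^\ell:=\{(\mu^\ell_{K,i})^{1/2}\psi^\ell_{K,i}:i\le m\}$.
3. Compute the POD $(\lambda_i,\psi_i)_i$ in $W$ of $w_0$ and all $w_g$ with $g\in\mathcal G_K^k$, $K\in\mathcal T$.

*Return:* $W_n:=\operatorname{span}\{\psi_i:i\le n\}$.

The algorithm uses neither $u$, $R$, nor $T$. It needs at most $Ckh^{-d}m^p$ linear solves. From now on, $\Pi_n$ is the $W$-orthogonal projection onto $W_n$.

### 3.3. Subspace characterization and approximation of the Newton iterates

**Theorem 3.3.** There is $h_0>0$, independent of $k,m,n$, with the following property. Let $h\le h_0$, and suppose that
$$\delta:=h^{-d\theta}\max_{1\le\ell<k,\ K\in\mathcal T}(\mu^\ell_{K,m+1})^{1/2}\le1,$$
where $\delta:=0$ if $k=1$. Then
$$\sup_{u\in U_{\rm ad}}\|y_u-\Pi_ny_u\|_{L^{2p}(0,T;W)}\le h^{\theta k}+\delta+Ch^{-d/2}\sqrt{\lambda_{n+1}}. \tag{3.3}$$

*Proof.* Fix $u$. In (2.4), let $z^{(\ell)}|_K$ be the $W_K$-orthogonal projection of $y^{(\ell)}|_K$ onto $\operatorname{span}\Phi^\ell_K$. We show by induction that, for a constant $C_*$ and all $K$,
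$$z^{(\ell)}(t)|_K=\sum_{\phi\in\Phi_K^\ell}\eta_\phi(t)\phi,\qquad \|(\eta_\phi)_{\phi\in\Phi^\ell_K}\|_{L^{2p}(0,T;\ell^2)}\le C_*. \tag{3.4}$$
For $\ell=0$ this holds if $C_*\ge T^\theta$.

Assume (3.4) for $\ell-1$. The right-hand side of (2.4) is then $\sum_K\sum_{g\in\mathcal G_K^\ell}c_gg$. The three types of impulses have the coefficients
$$u,\qquad h^{-1+d\theta}\langle y_u\rangle_K,\qquad -h^{-\theta}\eta_{\phi_1}\cdots\eta_{\phi_j}.$$
The first has $L^2$-norm at most $R$. The second has $L^{2p}$-norm at most $R/h$, by Hölder's inequality. The squares of the coefficients of the third type sum to $h^{-2\theta}\sum_{j=0}^p|\eta|_{\ell^2}^{2j}$, so their $L^2(0,T;\ell^2)$-norm is at most $Ch^{-\theta}(1+C_*)^p$. Applying (3.1) to each type, we obtain for $f_K:=(f_g)_{g\in\mathcal G_K^\ell}$
$$\|f_K\|_{\mathcal F}\le C\big(1+h^\theta(1+C_*)^p\big). \tag{3.5}$$

With respect to the weighted snapshots on $K$, the coefficients of $y^{(\ell)}|_K$ are $f_0$ and $(1+r_{KK'})^{-d}f_{K'}$. We have $\sum_{K'}(1+r_{KK'})^{-2d}\le C$. By the triangle inequality in $L^p(0,T)$, their joint $\mathcal F$-norm is thus at most $C_1(1+h^\theta(1+C_*)^p)$, where $C_1$ does not depend on $C_*$. Choose $C_*:=2C_1+T^\theta$, and then choose $h_0$ with $h_0^\theta(1+C_*)^p\le1$. The joint norm is then at most $C_*$, and Lemma 3.2(a) proves (3.4) for $\ell$.

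Lemma 3.2(a) and (2.3) also give, for $1\le\ell<k$,
$$\|y^{(\ell)}-z^{(\ell)}\|_{L^{2p}(Q)}^{2p}\le C\sum_K(\mu^\ell_{K,m+1})^p\le C\delta^{2p}.$$
After decreasing $h_0$, Proposition 2.3 yields $\|y_u-y^{(k)}\|_{L^{2p}(0,T;W)}\le h^{\theta k}+\delta$.

Finally, (3.5) shows that the coefficients of $y^{(k)}$ with respect to the snapshots of step 3 have $\mathcal F$-norm at most $Ch^{-d/2}$. Hence
$$\|(I-\Pi_n)y^{(k)}\|_{L^{2p}(0,T;W)}\le Ch^{-d/2}\sqrt{\lambda_{n+1}}.$$
Since $I-\Pi_n$ is a contraction, (3.3) follows. ∎

### 3.4. Decay of the POD eigenvalues

Algorithm 3.1 multiplies modes only within a cell, and distant cells interact weakly. The number of cells therefore does not enter the recursion for the local eigenvalues. This leads to our main approximation result.

**Theorem 3.4.** Run Algorithm 3.1 with
$$h=n^{-1/(d+p+1)},\qquad m=\lceil1/h\rceil,\qquad k=\lceil\log n\rceil.$$
There is $n_0$, depending on the data, such that for $n\ge n_0$ it uses at most $n$ linear solves and
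$$\sup_{u\in U_{\rm ad}}\|y_u-\Pi_ny_u\|_{L^{2p}(0,T;W)}\le\exp\Big(-c_*\frac{(\log n)^2}{\log\log n}\Big),\qquad c_*:=\frac1{9p^2(d+2)(d+p+1)^2}.$$

*Proof.* The number of solves is at most $Ckh^{-d-p}=Ckhn$, which is at most $n$ for large $n$.

For $0<q\le1$ define
$$X_\ell:=\max_K\sum_i(\mu^\ell_{K,i})^{q/2},\qquad G_\ell:=\max_K\sum_{g\in\mathcal G_K^\ell}(h^\kappa\|g\|_H)^q,$$
and $X_0:=\max_K\|\bar y\|_K^q\le C$. Hölder's inequality and (2.3) give $\|\phi_1\cdots\phi_j\|_{L^2(K)}\le C\prod_i\|\phi_i\|_K$ for $j\le p$. Hence
$$G_\ell\le C\big(1+h^{\theta q}(1+X_{\ell-1})^p\big).$$
Moreover, $\sum_{K'}\big((1+r_{KK'})^de^{-\gamma r_{KK'}}\big)^q\le Cq^{-d}$. Lemma 3.2(b) and (3.2) therefore imply
$$X_\ell\le C_2q^{-d-2}\big(1+h^{\theta q}(1+X_{\ell-1})^p\big), \tag{3.6}$$
where we may assume $C_2\ge X_0$.

Now set
$$L:=\log(1/h),\qquad q:=4p^2(d+2)\frac{\log L}L.$$
For large $n$ we have $1/L\le q\le1/2$. Since $h^{\theta q}=L^{-2p(d+2)}$, we also have $h^{\theta q}(1+2C_2q^{-d-2})^p\le1$ for large $n$. Induction in (3.6) shows, for all $\ell$,
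$$X_\ell\le2C_2q^{-d-2}\le h^{-1/2},\qquad G_\ell\le C.$$
Because the eigenvalues are nonincreasing,
$$(\mu^\ell_{K,m+1})^{1/2}\le(X_\ell/m)^{1/q}\le h^{1/(2q)}.$$
In particular, $\delta\le1$ for large $n$.

For the global POD, Lemma 3.2(b), (3.2), and $\kappa\le1$ give
$$\sum_i\lambda_i^{q/2}\le Cq^{-2}h^{-d-q}\le h^{-d-1}.$$
Thus $\sqrt{\lambda_{n+1}}\le(h^{-d-1}/n)^{1/q}\le h^{1/q}$. By Theorem 3.3, the error is at most
$$\exp\Big(-\frac{\theta(\log n)^2}{d+p+1}\Big)+Ce^{dL/2}\exp\Big(-\frac{L^2}{8p^2(d+2)\log L}\Big).$$
The claim follows from $L=\log n/(d+p+1)$ and $\log L\le\log\log n$. ∎

**Remark 3.5.** In contrast to (1.2), the whole bound tends to zero, and it does so faster than any power of $n$. The same spaces serve all control sets that satisfy Assumption 2.1. The size of the controls, the horizon, and the coefficients affect only $n_0$.

## 4. Galerkin ansatz

Let $y_{u,n}$ be the Galerkin solution of the original, unpenalized equation (1.1) on $W_n+\operatorname{span}\{y_0\}$, with $y_{u,n}(0)=y_0$.

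**Theorem 4.1.** In the setting of Theorem 3.4, let $N'$ be bounded below. Then, for $n\ge n_0$,
$$\sup_{u\in U_{\rm ad}}\Big(\|y_u-y_{u,n}\|_{C([0,T];H)}+\|y_u-y_{u,n}\|_{L^2(0,T;W)}\Big)\le Ce^{-c_*\Lambda(n)/2}.$$

*Proof.* Let $\mathfrak a$ be the form of $-A$. Set $e:=y_u-y_{u,n}$, $\chi:=y_u-\Pi_ny_u$, and $D:=N(y_u)-N(y_{u,n})$. The function $e-\chi$ takes its values in the Galerkin space. Therefore
$$(\partial_te,e)_H+\mathfrak a(e,e)+(D,e)_H=(\partial_te,\chi)_H+\mathfrak a(e,\chi)+(D,\chi)_H.$$
Both solutions satisfy (2.2), so the right-hand side has $L^1(0,T)$-norm at most $C\|\chi\|_{L^2(0,T;W)}$. The left-hand side is at least $\frac12\frac d{dt}\|e\|_H^2+c\|e\|_W^2-C\|e\|_H^2$. Since $e(0)=0$, Gronwall's lemma and Theorem 3.4 prove the claim. ∎

**Remark 4.2.** Let $J(u)=\frac12\|y_u-y_d\|_{L^2(Q)}^2+\frac{\gamma_0}2\|u\|_{L^2}^2$ with $y_d\in L^2(Q)$, and define $J_n$ with $y_{u,n}$ in place of $y_u$. Every minimizer $u_n$ of $J_n$ on $U_{\rm ad}$ satisfies
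$$J(u_n)-\inf_{U_{\rm ad}}J\le2\sup_{U_{\rm ad}}|J-J_n|\le Ce^{-c_*\Lambda(n)/2}.$$
No update of the basis is needed.

## 5. A lower bound for the guiding example

We consider (2.1) on $\Omega=(0,\pi)^d$, $d\le3$, with $y_0=0$. We construct $F$ such that the terms of order $k$ in the control span $k^k$ directions, all of size at least $e^{-Ck^2\log k}$. We write $[k]:=\{1,\dots,k\}$.

### 5.1. Choice of the control operator

Let $k$ run through $9,27,81,\dots$, and put $\Gamma:=k^{10}$. Block $k$ consists of $k^2$ integers
$$\xi_{j,i}=\Gamma^{k+j}s_{j,i},\qquad s_{j,i}\in[1+2ik^{-4},\,1+(2i+1)k^{-4}],\qquad i,j\in[k].$$
We choose the integers one after another, block by block. For a new element $\xi$ of block $k$, we require that none of $\xi,2\xi,\dots,2k\xi$ is a signed sum of at most $2k$ earlier elements, with repetitions allowed.

This is possible. There are at most $2k^2$ earlier elements, so at most $2k(4k^2+1)^{2k}<\Gamma^k$ values are excluded. The available interval has length at least $\Gamma^k$.

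Let $\Xi$ be the set of all chosen integers. For $\nu\in\mathbb N$ we define
$$F(x):=\sum_{\xi\in\Xi}\xi^{-\nu-2}\prod_{i=1}^d\sin(\xi x_i)\in C^\nu(\overline\Omega). \tag{5.1}$$
Fix a block $k$. For $\alpha\in[k]^k$, let $\xi_j(\alpha):=\xi_{j,\alpha_j}$ and $\bar\xi(\alpha):=\sum_j\xi_j(\alpha)$.

**Lemma 5.1.** Up to order, $\sum_j\xi_j(\alpha)$ is the only representation of $\bar\xi(\alpha)$ as a signed sum of at most $k$ elements of $\Xi$.

*Proof.* Subtracting another representation gives $\sum_\xi c_\xi\xi=0$ with integers satisfying $\sum|c_\xi|\le2k$. If $c_\xi\ne0$ for an element of block $k$ or of a later block, then the last such element violates the selection rule. Thus each $\xi_j(\alpha)$ occurs with a plus sign in the other representation. This exhausts its terms. ∎

### 5.2. A matrix of tree sums

For nonempty $I,J\subset[k]$ define a matrix indexed by $\alpha,\beta\in[k]^k$ through
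$$D_{I,J}(\alpha,\beta):=\sum_{j\in I}\xi_j(\alpha)^2+\Big(\sum_{j\in J}\xi_j(\beta)\Big)^2.$$
Let $\tau$ run through the rooted trees with leaf set $[k]$ in which every inner vertex has three unordered children. Such a tree has $r:=(k-1)/2$ inner vertices. We identify a vertex with the set of leaves below it. With $\sigma$ running through the permutations of $[k]$, we set
$$M(\alpha,\beta):=\sum_{\tau,\sigma}M_{\tau,\sigma}(\alpha,\beta),\qquad M_{\tau,\sigma}(\alpha,\beta):=\prod_{v\in\tau}\frac1{D_{v,\sigma(v)}(\alpha,\beta)}.$$
The product includes the leaves.

**Lemma 5.2.** For large $k$, the smallest singular value of $M$ is at least $e^{-Ck^2\log k}$, with an absolute constant $C$.

*Proof.* We compare $M$ with a tensor product of Cauchy-type matrices. That matrix is very ill-conditioned, so we make the comparison in a norm adapted to it. Products, powers, and quotients of functions of $(\alpha,\beta)$ are taken entrywise, except in the matrix expressions involving $M_0^{\pm1/2}$, $Z$, or $V$ below.

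*Step 1: the reference matrix.* Write $s_j=s_{j,\alpha_j}$ and $s_j'=s_{j,\beta_j}$. Let $z_j:=(s_j^2-1)/(s_j^2+1)$, and define $z_j'$ likewise. The $k$ possible values of $z_j$ lie in $[0,3k^{-3}]$ and are at least $k^{-4}/2$ apart. We have
$$\frac1{s_j^2+s_j'^2}=\frac{(1-z_j)(1-z_j')}{2(1-z_jz_j')}. \tag{5.2}$$
Let $e_j=2$ for odd $j\ge3$ and $e_j=1$ otherwise, and set
$$M_0:=\prod_{j=1}^kD_{\{j\},\{j\}}^{-e_j}.$$
This is a tensor product of $k$ matrices of size $k\times k$.

The power series shows that $\big((1-z_jz_j')^{-e_j}\big)\succeq VV^\top$, where $V$ is the square Vandermonde matrix of the values of $z_j$. The coefficients of each Lagrange polynomial have $\ell^1$-norm at most $(4k^4)^{k-1}$, so $\|V^{-1}\|_2\le(4k^4)^k$. Hence $M_0$ is positive definite and
$$\lambda_{\min}(M_0)\ge\big((8\Gamma^{4k})^{-2}(4k^4)^{-2k}\big)^k\ge e^{-Ck^2\log k}. \tag{5.3}$$

*Step 2: a multiplier norm.* With $\circ$ denoting the entrywise product, define
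$$\|X\|_*:=\|M_0^{-1/2}XM_0^{-1/2}\|_2,\qquad \|E\|_\circ:=\sup_{X\ne0}\frac{\|E\circ X\|_*}{\|X\|_*}.$$
The norm $\|\cdot\|_\circ$ is submultiplicative for entrywise products, and $\|1\|_\circ=1$.

Let $Z$ be the diagonal matrix with entries $z_j(\alpha)$. By (5.2) and $e_j\ge1$,
$$M_0-ZM_0Z=(1-z_jz_j')\circ M_0\succeq0.$$
Thus $\|M_0^{-1/2}ZM_0^{1/2}\|_2\le1$. Since $z_j\circ X=ZX$ and $z_j'\circ X=XZ$, we obtain $\|z_j\|_\circ,\|z_j'\|_\circ\le1$.

The monic polynomial whose roots are the $k$ values of $z_j$ annihilates $z_j$. Therefore
$$\|z_j^k\|_\circ\le(1+3k^{-3})^k-1\le\tfrac12,\qquad\text{and so}\qquad\sum_{i\ge0}\|z_j^i\|_\circ\le2k.$$
The same bounds hold for $z_j'$ and $z_jz_j'$. The Taylor coefficients of $s_j^{\pm1}=(1\pm z_j)(1-z_j^2)^{-1/2}$ are at most one in modulus. Together with (5.2), this gives
$$\|s_j^{\pm1}\|_\circ\le2k,\qquad\|(s_j')^{\pm1}\|_\circ\le2k,\qquad\|(s_j^2+s_j'^2)^{-1}\|_\circ\le4k.$$

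Let $m=\max(I\cup J)$. The leading part of $D_{I,J}$ is
$$L_{I,J}:=\Gamma^{2(k+m)}\big(1_{m\in I}s_m^2+1_{m\in J}s_m'^2\big).$$
It has norm at most $8k^2\Gamma^{2(k+m)}$, and its reciprocal has norm at most $4k^2\Gamma^{-2(k+m)}$. The remainder consists of at most $2k^2$ monomials, each of norm at most $4k^2\Gamma^{2(k+m)-1}$. Hence
$$D_{I,J}=L_{I,J}(1+E_{I,J}),\qquad\|E_{I,J}\|_\circ\le32k^{-4}. \tag{5.4}$$
With $m'=\max(I'\cup J')$, it follows that
$$\|D_{I,J}/D_{I',J'}\|_\circ\le k^6\,\Gamma^{2(m-m')}. \tag{5.5}$$

*Step 3: the dominant term.* Let $M_1$ be the term with $\sigma=\mathrm{id}$ and inner vertices $[3],[5],\dots,[k]$. Since $L_{[j],[j]}=D_{\{j\},\{j\}}$, (5.4) gives
$$\|M_1/M_0-1\|_\circ=O(k^{-3}). \tag{5.6}$$

Now let $(\tau,\sigma)$ be arbitrary, and let $\sigma$ move $n_1$ points. We have $2\sum_j(\sigma(j)-j)_+=\sum_j|\sigma(j)-j|\ge n_1$. By (5.5), the leaves contribute to $M_{\tau,\sigma}/M_1$ a factor of norm at most $(k^6/\Gamma)^{n_1}=k^{-4n_1}$.

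Order the inner vertices $v_1,\dots,v_r$ so that $m_i:=\max(v_i\cup\sigma(v_i))$ is nondecreasing and children precede parents. The first $i$ of them are the inner vertices of a forest. If this forest has $c$ components, then it has $2i+c$ leaves. These leaves and their images under $\sigma$ lie in $[m_i]$. Hence $m_i\ge2i+1$, and equality forces $v_i=\sigma(v_i)=[2i+1]$.

Call $i$ *good* in the case of equality and *bad* otherwise. The quotient $D_{[2i+1],[2i+1]}/D_{v_i,\sigma(v_i)}$ equals one for good $i$. For bad $i$, its norm is at most $k^6\Gamma^{-2}=k^{-14}$. With $n_2$ bad indices we thus have
$$\|M_{\tau,\sigma}/M_1\|_\circ\le k^{-4n_1-14n_2}.$$

It remains to count the terms. At most $k^{n_1}$ permutations move $n_1$ points, and there are at most $k^{n_2}$ sets of $n_2$ bad indices. A tree is determined by listing the children of $v_1,\dots,v_r$, with at most $\binom{2k}3\le k^4$ choices for each vertex. If $i$ is good and either $i=1$ or $i-1$ is good, then the children of $v_i$ must be $[2i-1]$, $\{2i\}$, and $\{2i+1\}$. So at most $2n_2$ vertices allow a choice, and there are at most $k^{n_1+9n_2}$ terms with given $(n_1,n_2)$.

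The only term with $n_1=n_2=0$ is $M_1$. Consequently,
$$\|M/M_1-1\|_\circ\le\sum_{(n_1,n_2)\ne(0,0)}k^{-3n_1-5n_2}=O(k^{-3}).$$
With (5.6) and $\|M_0\|_*=1$, we obtain $\|M-M_0\|_*\le\|M/M_0-1\|_\circ\le1/2$ for large $k$. The smallest singular value of $M$ is therefore at least $\lambda_{\min}(M_0)/2$, and (5.3) completes the proof. ∎

### 5.3. Error bound for arbitrary linear spaces

**Theorem 5.3.** Let $F$ be given by (5.1), let $R,T>0$, and let $U_{\rm ad}=\{u:\|u\|_{L^\infty(0,T)}\le R\}$. There is $C_\nu$, depending only on $\nu$, such that for all sufficiently large $n$ and every subspace $X\subset H$ with $\dim X\le n$,
$$\sup_{u\in U_{\rm ad}}\|y_u-P_Xy_u\|_{L^2(Q)}\ge\exp\Big(-C_\nu\frac{(\log n)^2}{\log\log n}\Big).$$
Here $P_X$ is the $H$-orthogonal projection onto $X$.

*Proof.* Denote the supremum by $\varepsilon$, set $P^\perp:=I-P_X$, and let $k$ be the smallest power of $3$ with $k^k>n$.

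*Step 1: expansion in the control.* Let $\mathcal A$ be the space of complex $2\pi$-periodic functions that are odd in each variable, normed by the $\ell^1$-norm of their Fourier coefficients. Triple products are bounded on $\mathcal A$, and $\|e^{as\Delta}\|_{\mathcal A\to\mathcal A}\le e^{-as}$. Consider
$$y(t)=\int_0^\infty e^{as\Delta}\big(Fu(t-s)-by(t-s)^3\big)\,ds,\qquad t\le T.$$
For small $\rho\in(0,R]$ and complex $u$ with $\|u\|_{L^\infty(-\infty,T)}<2\rho$, the contraction principle gives a small solution $\mathcal S(u)\in C_b((-\infty,T];\mathcal A)$. The map $\mathcal S$ is holomorphic and Lipschitz, and $\|\mathcal S(u)(T)\|_H\le1$. If $u$ is real and vanishes for $t<0$, then $\mathcal S(u)=y_u$ on $[0,T]$.

For $\alpha\in[k]^k$ and small $\zeta\in\mathbb C^k$, let
$$u_\zeta(t):=\sum_{j=1}^k\zeta_je^{\mu_j(t-T)},\qquad\mu_j:=ad\,\xi_j(\alpha)^2,\qquad\mu_I:=\sum_{j\in I}\mu_j.$$
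By induction on $|I|$, the Taylor coefficient of $\prod_{j\in I}\zeta_j$ in $\mathcal S(u_\zeta)(t)$ is $e^{\mu_I(t-T)}Y_I$, where
$$(\mu_j-a\Delta)Y_{\{j\}}=F,\qquad(\mu_I-a\Delta)Y_I=-6b\sum_{\{I_1,I_2,I_3\}}Y_{I_1}Y_{I_2}Y_{I_3}\quad(|I|>1).$$
The sum is over the partitions of $I$ into three nonempty sets. Put $Y^\alpha:=Y_{[k]}$.

*Step 2: the $Y^\alpha$ are far from every small space.* Unfolding the recursion writes $Y^\alpha$ as a sum over the trees $\tau$. We evaluate its Fourier coefficient at $\bar\xi(\beta)\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. By Lemma 5.1, applied in each coordinate, leaf $j$ must carry the frequency $\xi_{\sigma(j)}(\beta)\mathbf 1$ for a permutation $\sigma$. Therefore
$$\widehat{Y^\alpha}\big(\bar\xi(\beta)\mathbf 1\big)=\frac{(-6b)^r}{(ad)^{k+r}(2\mathrm i)^{dk}}\Big(\prod_j\xi_j(\beta)^{-\nu-2}\Big)M(\alpha,\beta). \tag{5.7}$$
The numbers $\bar\xi(\beta)$ are distinct by Lemma 5.1, and $\xi_j(\beta)\le2k^{20k}$. Bessel's inequality and Lemma 5.2 give, for large $k$,
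$$\Big\|\sum_\alpha c_\alpha Y^\alpha\Big\|_H\ge e^{-C_\nu k^2\log k}\,|c|_{\ell^2}.$$
Because $k^k>n$, some combination with $|c|_{\ell^2}=1$ is orthogonal to $X$. Hence
$$\max_\alpha\|P^\perp Y^\alpha\|_H\ge k^{-k/2}e^{-C_\nu k^2\log k}. \tag{5.8}$$

*Step 3: a space that approximates the states approximates the $Y^\alpha$.* For $u\in U_{\rm ad}$, (2.2) gives
$$\|P^\perp y_u(T)\|_H^2\le T^{-1}\varepsilon^2+2\varepsilon\|\partial_ty_u\|_{L^2(Q)}\le C\varepsilon.$$
Let $\zeta$ be real with $|\zeta_j|\le\rho/k$. Setting $u_\zeta$ to zero for $t<0$ changes it by at most $\rho e^{-aT\Gamma^{2k}}$ in $L^\infty$. Since $\mathcal S$ is Lipschitz,
$$\|P^\perp\mathcal S(u_\zeta)(T)\|_H\le\varepsilon':=C\big(\sqrt\varepsilon+e^{-aT\Gamma^{2k}}\big).$$

For $|\lambda|\le1$ define the holomorphic function
$$g(\lambda):=2^{-k}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\,P^\perp\mathcal S(u_{\lambda\rho\epsilon/k})(T).$$
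The average retains only monomials that are odd in every $\zeta_j$. So the coefficient of $\lambda^k$ in $g$ is $(\rho/k)^kP^\perp Y^\alpha$. Moreover, $\|g\|_H\le1$ on the unit disc and $\|g\|_H\le\varepsilon'$ on $[-1,1]$.

In either half disc, the harmonic measure of the diameter at points with $|\lambda|=1/2$ is at least $1-\frac4\pi\arctan\frac12>\frac13$. Since $\log\|g\|_H$ is subharmonic, $\|g\|_H\le(\varepsilon')^{1/3}$ on that circle. Cauchy's estimate yields
$$\|P^\perp Y^\alpha\|_H\le(2k/\rho)^k(\varepsilon')^{1/3}. \tag{5.9}$$

*Step 4: conclusion.* The term $e^{-aT\Gamma^{2k}}$ is negligible compared with every fixed power of $e^{-k^2\log k}$. Thus (5.8) and (5.9) imply $\varepsilon\ge e^{-C_\nu k^2\log k}$ for large $k$, with a larger $C_\nu$.

From $(k/3)^{k/3}\le n<k^k$ we get $k\log k\le4\log n$ and $\log k\ge\frac12\log\log n$ for large $n$. Hence $k^2\log k\le32\Lambda(n)$, which proves the theorem. ∎

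**Remark 5.4.** For this example, Theorems 4.1 and 5.3 show that the Kolmogorov $n$-width in $H$ of $\{y_u(t):u\in U_{\rm ad},\ 0\le t\le T\}$ is $\exp(-\Theta(\Lambda(n)))$.

The example also shows that the Newton remainder in (1.2) reflects a real limitation of two steps. For $\bar y=0$, the snapshots of [14, Sec. 5] are the responses to $F$ and to triple products of the resulting modes. By Lemma 5.1, they have no component at the frequencies $\bar\xi(\beta)\mathbf 1$. Hence (5.7) and Lemma 5.2 give (5.8) for their closed span $X$ and any fixed large $k$. Together with (5.9), this bounds the worst-case error of the two-step model away from zero for all POD ranks.

## 6. Conclusion

A coarse-grid penalty and cellwise compression turn the two-step snapshot construction of Manns and Ulbrich into a convergent method. It uses only linear solves, does not depend on the control, and attains the error $\exp(-c(\log n)^2/\log\log n)$. Over the class of problems considered, no linear model reduction method has a better order.

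The results are asymptotic and assume exact, time-continuous snapshots. The constants in the exponents of the upper and lower bounds do not match, and we do not claim that the parameter choice in Theorem 3.4 is efficient for moderate $n$. Its practical value in model predictive control, as in [7], remains to be tested.
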